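# OPTIMAL TABLEAUX CAN BE USELESS AS WARM STARTS: THE NEIGHBOR TEST OF MULTIPARAMETRIC LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

In the method of Gal and Nedoma for multiparametric linear programming (MLP), the region of an optimal basis is given by $m$ inequalities

$$\xi=b+F\lambda\ge 0$$

in $s$ parameters. Its neighbors are found by minimizing $p$ of the slacks $\xi_i$, one after another, by the simplex method.

We determine the worst-case number of pivots in this test for fixed $s\ge2$, when the order of the rows and all pivots are chosen as well as possible. If each minimization starts from the initial tableau or from the optimal tableau of an earlier one, this number is $\Theta(m)$ for $s=2,3$. For $s\ge4$ it is $\Theta(mp)$, as for $p$ unrelated problems. If a minimization may start from any tableau computed earlier, the number is $\Theta(mp^{1-1/\lfloor s/2\rfloor})$.

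Some regions with four parameters require $\Omega(m^2)$ pivots under the first convention, but only $O(m)$ if each minimization starts three pivots before the end of the preceding one. We count pivots only, and not the work of choosing them.

## 1. Introduction

The method of Gal and Nedoma [6] passes from one optimal basis to the next by a single dual step. To learn which steps are possible, it must minimize many slack variables over the current region. These problems share their constraints, and in the numerical example of [6] each is begun from the tableau in which the preceding one ended. Similar sequences of problems occur in the detection of redundant constraints [10] and in the exploration of near-optimal solutions, where large savings from warm starts have been measured [5].

We ask how much such a warm start can be guaranteed to save, and whether the optimal tableau is the right one to keep.

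The bounds known to us concern a single path. In fixed dimension two vertices of a polytope with $m$ facets are joined by $O(m)$ edges [11], although there may be of the order of $m^{\lfloor s/2\rfloor}$ vertices [12]. Paths that must improve an objective are bounded in [8], [9]. That this requirement can lengthen a path was shown by Todd [13] and, for lattice polytopes of growing dimension, by Black [3]. Cycles that meet every facet, with no objective, are studied in [1]. The closest result for many objectives is a planar theorem on batched point location [2], from which we deduce the case $s=3$. We have not found the question treated for $s\ge4$.

The answer changes at $s=4$. From there on, the optimal tableaux may all be bad starting points, for every pivot rule and every order of the rows. Suitable nonoptimal tableaux, however, always reduce the worst-case count by the factor $p^{1/\lfloor s/2\rfloor}$.

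§2 gives the definitions and states the main theorem. §3 treats restarts from optimal tableaux, and §4 restarts from intermediate ones. §5 carries the results over to prices and to the constrained problem, and §6 gives a numerical example of the construction of §3.

## 2. The Neighbor Test for the Right-Hand Sides

### 2.1. *Notation*

The region of an optimal basis is

$$R=\{\lambda\in E^s:\ \xi=b+F\lambda\ge0\}, \tag{2.1}$$

where $F$ is an $(m,s)$ matrix. We assume that $F$ has rank $s$, since otherwise fewer parameters suffice. Let $P$ be the set of rows in which a dual pivot is available; we call them the *tested* rows. The neighbor test, step $(2^{\circ\circ})$ of [6], is to find $\min_R\xi_i$ for every $i\in P$.

Every feasible system (2.1) occurs with every set $P$. To see this, maximize $-\sum_{i\in P}\eta_i$ subject to $\xi,\eta\ge0$ and

$$\xi_i-\eta_i=(b+F\lambda)_i\quad(i\in P),\qquad \xi_i=(b+F\lambda)_i\quad(i\notin P),$$

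and take $\xi$ as the basic variables.

Throughout, $s\ge2$ is fixed and $e=\lfloor s/2\rfloor$. The constants in $O$, $\Omega$ and $\Theta$ depend only on $s$.

### 2.2. *Basic Definitions and Theorems*

Definition 2.1. A *tableau* is a set of $s$ linearly independent rows whose equations $\xi_i=0$ determine a point of $R$. A *pivot* passes from one tableau to another by exchanging one row. A *run* for row $i$ is a sequence of pivots that never increases $\xi_i$ and ends in a tableau optimal for $\min\xi_i$.

Thus all elements of $\lambda$ are kept basic, and a pivot that leaves $\xi_i$ unchanged is allowed. An initial tableau is given.

Definition 2.2. A *schedule* is a sequence of runs, one for each tested row, each starting from the initial tableau or from a tableau of an earlier run. Its *length* is its total number of pivots. It is an *O-schedule* if each run starts from the initial tableau or from the last tableau of an earlier run. It is a *chain* if each run after the first starts where the preceding run ended.

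The procedure of [6] corresponds to a chain.

Definition 2.3. Consider all systems with $s$ parameters, at most $m$ rows and at most $p$ tested rows, and all their initial tableaux. Let $W(m,p)$ be the maximum, over these, of the least length of a schedule. Define $W_O(m,p)$ and $W_{ch}(m,p)$ in the same way for O-schedules and for chains.

Clearly $W\le W_O\le W_{ch}$.

THEOREM 2.1. *Let $m$ be sufficiently large in terms of $s$, and let $1\le p\le m$.*

(a) *For $s\ge4$, both $W_O$ and $W_{ch}$ are $\Theta(mp)$.*

(b) *For $s=2,3$ we have $W_O=\Theta(m)$. Further, $W_{ch}$ is $\Theta(m)$ for $s=2$ and $O(m\log 2p)$ for $s=3$.*

(c) *For $s\ge2$ we have $W=\Theta(mp^{1-1/e})$. The upper bound holds even if the order of the tested rows is prescribed. The lower bound holds even if runs may increase their objectives.*

The proof occupies §§3 and 4. We do not know whether the logarithm for chains with $s=3$ is necessary. Two standard reductions will be used.

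Note 1 (for upper bounds). Add small generic positive numbers to the $b_i$ outside the initial tableau. Then $R$ becomes a simple $s$-dimensional polyhedron, whose vertices and bounded edges correspond to its tableaux and pivots. Its tableaux are tableaux of the original system. Its runs are runs of the original system, since the reduced costs do not depend on $b$. By the upper bound theorem [12], it has $O(m^e)$ vertices.

Next add to each tested $\xi_i$ a small generic positive combination of all slacks. The resulting *objective* $c_i$ has bounded lower level sets on $R$ and distinct values at the vertices. It preserves every strict inequality between the values of $\xi_i$ at two vertices. Hence a $c_i$-descending path that ends at a minimizer of $\xi_i$ is a run.

Note 2 (for lower bounds). Let $R$ be a simple polytope, and let the affine functions $c_1,\dots,c_p$ have unique, distinct minimizers $v_1,\dots,v_p$. Add the tested rows

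$$c_j-c_j(v_j)-\varepsilon\ge0 .$$

For small $\varepsilon>0$ they cut off the $v_j$ by disjoint new facets, and the polytope remains simple. Every edge either lies in a new facet or is part of an old edge. Collapse each new facet to its $v_j$. A run for the $j$th new row then becomes a walk in $R$, of no greater length, that never increases $c_j$ and ends at $v_j$.

## 3. Restarting from Optimal Tableaux

### 3.1. *A Region with Four Parameters*

The region will lie above a long cylinder whose cross-section is a polygon with many sides. Each optimal vertex lies over the interior of the cylinder. A run that leaves it is forced out to the wall, and must go a long way around the polygon before it can come in again.

Let $u=(u_{-1},u_0,u_1)$ range over the plane $u_{-1}+u_0+u_1=0$. Introduce the polar angle $\theta$ by $u_i=\sqrt{2/3}\,|u|\cos(\theta-120^\circ(i+1))$. Then

$$u_{-1}-u_0=\sqrt2\,|u|\sin(60^\circ-\theta),\qquad u_{-1}-u_1=\sqrt2\,|u|\sin(60^\circ+\theta). \tag{3.1}$$

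For real $x$ put

$$a_i(x)=ix+2|x-i|,\qquad g(x,u)=\max_{i=-1,0,1}\bigl(u_i+a_i(x)\bigr). \tag{3.2}$$

We call $u_i+a_i(x)$ the *term* $i$. It is the maximum of two affine *pieces*, with slopes $i-2$ and $i+2$ in $x$, which agree when $x=i$. Three or more of the six pieces are maximal exactly on the following sets.

*The spine* is the curve on which all three terms are equal. It has one point for each $x$, and on it $g$ equals the mean of the terms,

$$\bar a(x)=\tfrac23\bigl(|x+1|+|x|+|x-1|\bigr).$$

It has $u=(x-2)(1,0,-1)$ for $x\ge1$, $u=(x+2)(1,0,-1)$ for $x\le-1$, and $|u|<2$ in between. Its three points with $x=-1,0,1$ are the only points with four maximal pieces.

*The ribs* are six rays, two from each of these three points. On a rib, $x=i$ is constant, term $i$ and one other term remain maximal, and the third term falls. The function $g$ increases strictly along a rib away from the spine.

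Fix integers $p,L\ge1$. Let $U$ be a regular polygon in the $u$-plane with center $0$, inradius $10$ and $36L$ sides. Rotate it so that neither the spine nor a rib passes over a corner. The spine meets the cylinder $u\in U$ in one arc. Its *front end* has $x>2$ and $\theta=30^\circ$, and its *back end* has $\theta=210^\circ$.

On $U$ all differences $u_i-u_k$ are less than $15$ in absolute value. Therefore the only maximal piece is $u_1+3x-2$ for $x\ge20$, and $u_{-1}-3x-2$ for $x\le-20$.

We now place $p+1$ copies of $g$ along the cylinder. For $j=0,\dots,p$ put

$$\ell_j(x)=10jx-500j^2,\qquad f_j(x,u)=g(x-100j,u)+\ell_j(x),\qquad f=\max_jf_j .$$

For fixed $u\in U$ the difference $f_{j+1}-f_j$ increases with $x$, its slope being at least $10-6$. For $20\le x-100j\le80$ it equals

$$u_{-1}-u_1+4(x-100j-50).$$

Its zero is thus within distance $4$ of $100j+50$. Consequently $f_j$ alone is maximal for $|x-100j|\le46$, and where two copies tie, only two pieces are maximal. The points of the cylinder with three or more maximal pieces of $f$ are exactly those on the spines and ribs of the copies.

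Define

$$R=\{(x,u,y):\ u\in U,\ y\ge f(x,u)\},\qquad c_j=y-\ell_j(x). \tag{3.3}$$

This four-dimensional polyhedron has $6(p+1)$ rows for the pieces and $36L$ rows for the sides of $U$. At most four rows are tight at any point, and each row is tight somewhere. So $R$ is simple and every row defines a facet. On $R$,

$$c_j\ge g(x-100j,u)\ge\bar a(x-100j).$$

It follows that $c_j$ has bounded lower level sets. Its unique minimizer is the vertex $v_j$ on spine $j$ with $x=100j$.

We make $R$ bounded by one more row $c_0\le Y$. Take $Y$ so large that every $c_j$ is greater at each new vertex than at all old ones. A walk that starts at an old vertex and never increases $c_j$ then uses only old bounded edges.

These edges lie on the graph of $f$, so we describe them by $(x,u)$. Three rows are tight along each of them. An edge is *inner* if these rows are three pieces; it is then part of a spine or a rib. Otherwise it is *outer*, and $u$ stays in one side of $U$ along it.

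### 3.2. *The Lower Bound*

THEOREM 3.1. *Let $i,j,k\in\{0,\dots,p\}$ and $k\ne i$. Every walk along edges of $R$ from $v_i$ to $v_k$ that never increases $c_j$ has more than $L$ edges.*

PROOF. For $i=j$ there is no such walk. The substitution $x\to100p-x$, $u_{-1}\leftrightarrow u_1$, with the copies numbered in reverse, preserves all the functions $f_l-\ell_j$. It replaces $U$ by another polygon of the same kind. We may therefore assume $i<j$.

On the spine and ribs of a copy $l<j$ we have $c_j=g(x-100l,u)+\ell_l(x)-\ell_j(x)$. Along the spine its slope in $x$ is at most $2-10<0$. Along a rib it increases away from the spine. Hence the walk must follow spine $i$ from $v_i$ to its front end.

Let $\Gamma\subset\partial U$ consist of the side containing the point with $\theta=30^\circ$, the $L$ sides before it and the $L$ sides after it. Each side subtends $10^\circ/L$, so $10^\circ\le\theta\le50^\circ$ on $\Gamma$. By (3.1), and since $10\sqrt2\sin10^\circ>2$,

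$$u_{-1}-u_0>2,\qquad u_{-1}-u_1>2\qquad(u\in\Gamma).$$

At $x=-1,0,1$ the triple $(a_{-1},a_0,a_1)$ equals $(1,2,3)$, $(2,0,2)$, $(3,2,1)$. Thus

$$\text{for }u\in\Gamma\text{ and }x\in\{-1,0,1\},\text{ only term }-1\text{ of }g\text{ is maximal.} \tag{3.4}$$

Put

$$Z=\{(x,u):\ u\in\Gamma,\ x\le100j-1\}.$$

The front end of spine $i$ belongs to $Z$. Suppose that the walk is at a vertex in $Z$ whose $u$ is not an endpoint of $\Gamma$. We show that its next edge is outer and stays in $Z$.

No rib ends in $Z$, by (3.4), and no back end lies in $Z$. If the front end of spine $l$ lies in $Z$, then $l<j$, and entering the spine there increases $c_j$. So the next edge is outer, and its side of $U$ belongs to $\Gamma$.

Suppose that this edge leaves $Z$. Its relative interior then contains points with $x$ slightly greater than $100j-1$. By (3.4), only one piece is maximal at these points, namely the right-hand piece of term $-1$ of copy $j$. The other two tight rows must be sides of $U$, so $u$ is constant on the edge. There

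$$c_j=u_{-1}+(x-100j)+2,$$

which increases with $x$. This is a contradiction.

The walk therefore stays in $Z$ until $u$ reaches an endpoint of $\Gamma$. This takes more than $L$ edges, since each edge moves $u$ within one side. Neither $Z$ nor spine $i$ contains $v_k$. Q.E.D.

THEOREM 3.2. *For all $p,L\ge1$ there is a system with four parameters, $7p+36L+7$ rows and $p$ tested rows, together with an initial tableau, having the following properties.*

(1) *The region is a simple polytope, and every row defines a facet.*

(2) *Every O-schedule has length at least $pL$.*

(3) *There is a schedule of length $O(p+L)$ in which each run after the first starts three pivots before the end of the preceding run.*

PROOF. Cut off $v_1,\dots,v_p$ as in Note 2 of §2.2, and start at $v_0$. This gives (1). In an O-schedule, the run for row $j$ collapses to a walk from some $v_i$, $i\ne j$, to $v_j$. Theorem 3.1 gives (2).

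For (3), follow $\partial U$ from $\theta=10^\circ$ to $\theta=60^\circ$. The outer normals of the sides passed have angles between $5^\circ$ and $65^\circ$, so $u_{-1}$ decreases strictly. By (3.1), $u_{-1}-u_1>2$ throughout. Let $w$ be the first point at which $u_{-1}-u_0=1$; it has $50^\circ<\theta<60^\circ$. Then $(100j-1,w)$ is the end of a rib of copy $j$.

At every point $u$ of this arc before $w$, term $-1$ alone is maximal in $g(-1,u)$. The convex function $x\mapsto f(x,u)-\ell_j(x)$ then has slopes $-3$ and $1$ on the two sides of $100j-1$. So it has its unique minimum there, with value $u_{-1}+1$.

Let $w'$ be the last corner before $w$, and let $z_j$ be the vertex $(100j-1,w')$. Three $c_j$-descending edges lead from $z_j$ to $v_j$: the first to $(100j-1,w)$, the second along the rib, and the third along the spine. The last of them meets the $j$th new facet. For $j\ge2$, the path from $z_{j-1}$ to $z_j$ with $u=w'$ is also $c_j$-descending. It has at most one edge for each of the twelve pieces of $f_{j-1}$ and $f_j$. Hence the run for row $j\ge2$ can start at $z_{j-1}$, pass through $z_j$, and use at most $15$ pivots.

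The first run follows spine $0$ to the facet over the middle side of $\Gamma$. It descends in this facet to the minimizer of $c_1$, which has $x=99$. The facet is three-dimensional and so has $O(p+L)$ vertices. The run continues with $x=99$ and increasing $\theta$ to $z_1$, in $O(L)$ pivots, and then ends as above. Q.E.D.

For $s\ge4$, apply Theorem 3.2 with $\min(p,\lfloor m/20\rfloor)$ in place of $p$ and with $L=\lfloor m/72\rfloor$. Multiply the resulting polytope by a cube of dimension $s-4$. There are at most $m$ rows, and runs in the product project to runs in the first factor. This proves $W_O=\Omega(mp)$.

Note 1. One may omit the run for a row whose minimum has been met in passing, as is done in the example of [6]. The bound $pL$ still holds. By Theorem 3.1, the first visit to each $v_k$, $k\ge1$, is preceded in its run by more than $L$ edges since the last visit to any $v_i$. These portions of runs do not overlap.

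Note 2. For $s\ge6$, chains in the sense of Definition 2.2 can need $\Omega(m^2)$ pivots even when *all* rows are tested. Take $L=p$, a multiple of $100$, and multiply the polytope of §3.1 by a $p$-gon. The product has $43p+7$ rows. Choose $100$ equally spaced corners $w_k$ of the $p$-gon, and linear functions $d_k$ minimized only at $w_k$. Cut off the $100p$ vertices $(v_j,w_k)$, $j\ge1$, using the objectives $c_j+d_k$.

Each edge of a product moves in one factor. So a run for a new row that starts on another new facet has at least $p/100$ pivots. In any order of all the rows, at least $57p-8$ new rows immediately follow another new row. This proves the assertion for $s=6$. Multiplying by a cube adds only $2(s-6)$ rows.

### 3.3. *Two or Three Parameters*

We use the following theorem of Asano, de Berg, Cheong, Guibas, Snoeyink and Tamaki [2]. *Given $n$ pairwise disjoint segments in the plane, every finite point set in general position has a straight-line spanning tree with $O(n)$ crossings of the segments in all.*

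THEOREM 3.3. *For $s=3$ there is always an O-schedule of length $O(m)$ and a chain of length $O(m\log2p)$. For $s=2$ there is always a chain of length $O(m)$.*

PROOF. Apply Note 1 of §2.2. Then $R$ has $O(m)$ vertices and edges, so a single run from any vertex needs only $O(m)$ pivots. Regard the objectives as vectors, and divide them into two classes by the sign of the last coordinate. Scale that coordinate to $\pm1$. It suffices to treat one class.

Let $s=3$, so that the class lies in a plane. The linear functions whose set of minimizers is a given bounded edge form a relatively open two-dimensional cone. These cones meet the plane in $O(m)$ disjoint open segments or rays. As the objectives are generic, the segments joining them cross these transversally and avoid their endpoints. We may shorten the former segments and rays to disjoint closed segments without losing a crossing.

Move an objective along the segment from $c_i$ to $c_j$, as in the parametric method [7]. Its minimizer changes by one pivot at each crossing, and each of these pivots decreases $c_j$. The tree of [2], rooted anywhere and processed from the root, therefore gives an O-schedule of length $O(m)$.

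For a chain, begin with each objective as a separate path. While there are $q\ge2$ paths, choose one end of each. The tree of [2] on these ends has an edge with $O(m/(q-1))$ crossings; use it to join two paths. The final path has $O(m\log2p)$ crossings.

For $s=2$ the class lies on a line, which the corresponding cones meet in $O(m)$ points. Take the objectives in their order along the line. Q.E.D.

## 4. Restarting from Intermediate Tableaux

### 4.1. *Basic Theorems and Definitions*

In §§4.1 and 4.2 we work under Note 1 of §2.2. The aim is to send many runs through a few randomly chosen facets, inside which they can share their pivots. For this we need, for each objective, many facets that can be reached by descending and from whose lowest vertex the optimum is close.

The device of descending to the lowest vertex of a reachable facet, and so leaving other facets behind for good, is due to Kalai [8], [9]. The sampling estimate is of the kind used in [4].

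Fix a tested row $i$. "Lower" and "descending" refer to $c_i$, and $\operatorname{low}\Phi$ is the lowest vertex of a face $\Phi$. Every other vertex of $\Phi$ has a lower neighbor in $\Phi$.

Definition 4.1. A vertex is *live* if it does not minimize $\xi_i$ over $R$. For a vertex $v$ of $\Phi$, let $h(v,\Phi)$ be the least length of a descending path in $\Phi$ from $v$ either to $\operatorname{low}\Phi$ or to a vertex that is not live.

The live vertices are higher than all the others.

Definition 4.2. Let $\Phi$ be given. A vertex is *within $t$ steps* of $v$ if it is live and is reached from $v$ by a descending path in $\Phi$ of length at most $t$. A facet of $\Phi$ is within $t$ steps of $v$ if one of its vertices is.

The following counting argument will be used twice.

THEOREM 4.1. *Let $\mathcal B$ be a set of facets of $\Phi$, and let $\gamma>0$. Call $(v,\Psi)$ a state if $\Psi\in\mathcal B$ and $v$ is a live vertex of $\Psi$. Let some states be designated as final. Suppose that each state $(v,\Psi)$ has an integer radius $t\ge1$ and a set $N$ of at least $t/\gamma$ facets of $\Phi$, all within $t$ steps of $v$. Suppose also that for each nonfinal state*

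(1) *$N\subset\mathcal B$, and*

(2) *there is a state $(v',\Psi')$ with $v'$ within $t$ steps of $v$ and strictly lower than $\operatorname{low}\Psi$.*

*Then for every state $(v_0,\Psi_0)$ there are an integer $T$ and a final state $(v,\Psi)$, of radius $t$, such that $v$ is within $T-t$ steps of $v_0$, and at least $T/(4\gamma)$ facets are within $T$ steps of $v_0$.*

PROOF. Starting from $(v_0,\Psi_0)$, we construct a sequence of states, divided into phases, and stop at the first final state. Denote the states of the current phase by $(v_1,\Psi_1),\dots,(v_l,\Psi_l)$, with radii $t_k$ and sets $N_k$. If the last of them is not final, proceed as follows.

If $l\ge2$ and $t_l\le2t_{l-1}$, close the phase, and begin the next one with the state given by (2). Otherwise let $\Psi_{l+1}$ be a member of $N_l$ whose lowest vertex is lowest. Let $v_{l+1}$ be a vertex of it within $t_l$ steps of $v_l$.

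There are finitely many states, and a phase continues only while the radii more than double. So every phase is finite. In a closed phase,

$$t_1+\dots+t_l\le2t_{l-1}+t_l\le4\gamma|N_{l-1}|.$$

Assign the set $N_{l-1}$ to this phase. The next phase begins below $\operatorname{low}\Psi_l$, and hence below every member of $N_{l-1}$. Thus $N_{l-1}$ is disjoint from the sets of all states in later phases. As it is nonempty, there are finitely many phases, and a final state is reached.

The radii of the last phase add up to at most three times the largest of them. Assign to this phase the set belonging to that largest radius. Let $T$ be the sum of all radii in all phases. The assigned sets are disjoint, lie within $T$ steps of $v_0$, and together have at least $T/(4\gamma)$ members. The vertex of the final state is within $T-t$ steps of $v_0$. Q.E.D.

The first application is an auxiliary estimate for a single run, analogous to Larman's bound [11].

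THEOREM 4.2. *Let $v$ be a live vertex of a $d$-dimensional face $\Phi$. There is an integer $t\ge h(v,\Phi)$ such that at least $t/4^d$ facets of $\Phi$ are within $t$ steps of $v$.*

PROOF. For $d=0$ take $t=0$. For $d\ge1$ let $\mathcal B$ consist of all facets of $\Phi$. Given a state $(w,\Psi)$, let $t'$ be the integer supplied by induction for $w$ in $\Psi$, and give the state the radius $t=t'+1$.

Each facet of $\Psi$ is the intersection of $\Psi$ with another facet of $\Phi$. Counting $\Psi$ itself, we obtain a set $N$ of at least $1+t'/4^{d-1}\ge t/4^{d-1}$ facets within $t$ steps of $w$.

Call the state final if $h(w,\Phi)\le t$. If it is not final, a path that realizes $h(w,\Psi)$ ends at $\operatorname{low}\Psi$, which is live and differs from $\operatorname{low}\Phi$. One more descending edge in $\Phi$ leads to a vertex that must again be live. This verifies (2).

Apply Theorem 4.1 with $\gamma=4^{d-1}$, starting from $v$ and any facet containing it. The resulting $T$ is at least $h(v,\Phi)$ and has the required property. Q.E.D.

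Put $C=4^s$. Every face has at most $m$ facets, so the integer in Theorem 4.2 is at most $Cm$. In particular $W_{ch}\le Cmp$. Together with §3.2 this proves Theorem 2.1(a).

THEOREM 4.3. *Let $k\ge1$ be an integer, and call a facet $\Psi$ of $\Phi$ good if $h(\operatorname{low}\Psi,\Phi)\le2Ck$. If $h(v,\Phi)>2Ck$, then at least $k$ good facets are within $17Cm$ steps of $v$.*

PROOF. Let $\mathcal B$ be the set of facets that are not good. By Theorem 4.2, more than $2k$ facets are within $Cm$ steps of $v$. If all of them are good, we are done. Otherwise there is a state $(v_0,\Psi_0)$ with $v_0$ within $Cm$ steps of $v$.

Consider any state $(w,\Psi)$. Since $\Psi$ is not good, all its vertices are live, and $\operatorname{low}\Psi$ has a lower neighbor $w'$ in $\Phi$. We have $h(w',\Phi)\ge2Ck$, so $w'$ is live as well.

Let $t_1$ and $t_2$ be given by Theorem 4.2 for $w$ in $\Psi$ and for $w'$ in $\Phi$, respectively. Then $w'$ is within $t_1+1$ steps of $w$. Give the state the radius $t=t_1+1+t_2$, and let $M$ be the set of all facets of $\Phi$ within $t$ steps of $w$. Counting from $w$ as in the preceding proof, and then counting from $w'$, we obtain

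$$|M|\ge(t_1+1)/C,\qquad |M|\ge t_2/C\ge2k .$$

Hence $|M|\ge t/(2C)$.

Call the state final if $M$ contains at least $k$ good facets, and in that case put $N=M$. Otherwise put $N=M\cap\mathcal B$, so that $|N|\ge|M|/2\ge t/(4C)$. In the latter case, one of the at least $2k$ facets within $t_2$ steps of $w'$ belongs to $\mathcal B$. This verifies (2).

Theorem 4.1 applies with $\gamma=4C$. As $\Phi$ has at most $m$ facets, $T\le16Cm$. The set $M$ of the final state is within $T$ steps of $v_0$, and thus within $17Cm$ steps of $v$. Q.E.D.

### 4.2. *The Solution Method*

Let $c_1,\dots,c_q$ be objectives in a prescribed order. A subscript $j$ will refer to $c_j$.

Definition 4.3. A *schedule in the face $\Phi$ from $v$* is a sequence of $q$ paths in $\Phi$. The $j$th path starts at $v$ or at a vertex of an earlier path, and is $c_j$-descending. It stops as soon as it reaches $\operatorname{low}_j\Phi$ or a vertex that is not live for $j$.

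For $\Phi=R$ this is a schedule in the sense of Definition 2.2. Let $n(\Phi)$ denote the number of vertices of $\Phi$.

THEOREM 4.4. *For each integer $k\ge0$ there is a constant $K_k$, depending only on $k$ and $s$, with the following property. For every face $\Phi$, every vertex $v$ of $\Phi$, every sequence of $q$ objectives and every real $r$ with $1\le r\le m$, there is a schedule in $\Phi$ from $v$ of length at most*

$$K_k\Bigl(qr+m\Bigl(\frac mr\Bigr)^k+\frac{n(\Phi)}{r^k}\Bigr). \tag{4.1}$$

PROOF. For $k=0$, start each path at the lowest vertex, for its objective, among those met so far. Every edge then leads to a new vertex, so the length is less than $n(\Phi)$.

Let $k\ge1$. We may assume $\dim\Phi\ge1$. The schedule is constructed in three steps.

Step A. Select each facet of $\Phi$ independently with probability $1/r$.

Step B. Give each objective $j$ the following options. It may go directly, at the cost $h_j(v,\Phi)$. Or it may use a selected facet $\Psi$ that is within $17Cm$ steps of $v$ for $c_j$, at the cost $h_j(\operatorname{low}_j\Psi,\Phi)$. Assign it a cheapest option, and denote the cost by $y_j$.

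Step C. An objective that goes directly takes a shortest admissible path from $v$. Now let $\Psi$ be a facet to which $q_\Psi\ge1$ objectives are assigned. The first of them descends from $v$ to a vertex $v_\Psi$ of $\Psi$ that is live for it, in at most $17Cm$ steps. By induction on $k$, choose a schedule in $\Psi$ from $v_\Psi$ for these $q_\Psi$ objectives. Its first path starts at $v_\Psi$ and so continues the descent just made. Whenever the path for $j$ in $\Psi$ ends at a live vertex, that vertex is $\operatorname{low}_j\Psi$; complete the path in $\Phi$ by $y_j$ further edges.

Taken in the prescribed order, these paths form a schedule in $\Phi$ from $v$. We estimate its expected length.

Let $l\ge1$ be an integer. If $h_j(v,\Phi)\le2Cl$, then $y_j\le2Cl$. Otherwise Theorem 4.3 supplies $l$ facets, not depending on Step A, such that the selection of any one of them gives $y_j\le2Cl$. Therefore

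$$\Pr(y_j>2Cl)\le(1-1/r)^l,\qquad \mathrm E\,y_j\le2C\sum_{l\ge0}\Pr(y_j>2Cl)\le2Cr .$$

Apart from $\sum_jy_j$, the length is at most the sum, over the selected facets, of

$$17Cm+K_{k-1}\Bigl(q_\Psi r+m\Bigl(\frac mr\Bigr)^{k-1}+\frac{n(\Psi)}{r^{k-1}}\Bigr).$$

We have $\sum q_\Psi\le q$, and the expected number of selected facets is at most $m/r$. Since $R$ is simple, the sum of $n(\Psi)$ over all facets of $\Phi$ is at most $s\,n(\Phi)$. The expected length is thus at most

$$(2C+K_{k-1})qr+17Cm\,\frac mr+K_{k-1}\Bigl(m\Bigl(\frac mr\Bigr)^k+\frac{s\,n(\Phi)}{r^k}\Bigr).$$

Because $m/r\le(m/r)^k$, some outcome of Step A satisfies (4.1) with $K_k=17C+sK_{k-1}$. Q.E.D.

Now take $\Phi=R$, $k=e-1$ and $r=m/p^{1/e}$. Since $q\le p$ and $n(R)=O(m^e)$, each term of (4.1) is $O(mp^{1-1/e})$. This is the upper bound of Theorem 2.1(c).

Note. Suppose that the original system is nondegenerate, and that each tested $\xi_i$ is constant only on those edges on which it is minimal. Then no perturbation of $b$ is needed. Every run constructed here decreases its slack strictly and stops at its first optimal tableau.

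### 4.3. *The Matching Lower Bound*

Put $a=1$ if $e=1$, and $a=\lfloor\min(p,m/4)^{1/e}\rfloor$ otherwise. Put $L=\lfloor m/(4e(a+1))\rfloor$. Take the product of $e$ polygons with $2L(a+1)$ corners each, and of one segment if $s$ is odd.

Its graph contains $(a+1)^e$ vertices at mutual distance at least $2L$. Start at one of them, and cut off $a^e$ of the others by tested rows, as in Note 2 of §2.2. There are at most $m/2+2+m/4\le m$ rows.

After collapsing, the tableaux of any schedule form a connected subgraph containing the start and the $a^e$ chosen vertices. This subgraph has at least $L$ vertices at distance less than $L$ from each chosen vertex. These sets are disjoint and do not contain the start. Hence the length is at least

$$La^e=\Omega(mp^{1-1/e}).$$

No use was made of the monotonicity of runs. This proves the lower bound in (c). With Theorem 3.3 it also proves (b), and the proof of Theorem 2.1 is complete.

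## 5. Prices and the Constrained MLP Problem

When the prices depend on a vector $\nu\in E^s$, the region of a basis is again of the form (2.1). It has one row for each nonbasic variable, and the tested rows belong to the columns with a positive entry [6, §3].

Every feasible system occurs here also. Maximize $-\sum_i(b+F\nu)_ix_i$ subject to $x_i+x_i'=1$ for $i\in P$ and $x,x'\ge0$, and take $x'$ as the basic variables. Theorem 2.1 therefore holds for prices, with $m$ denoting the number of nonbasic variables.

Additional linear constraints on the parameters [6, §4] are untested rows of (2.1). They need only be included in the count $m$.

## 6. Numerical Example

Take $L=1$ in §3.1, and place the corners of $U$ at $\theta=5^\circ,15^\circ,\dots,355^\circ$. Table 1 shows the first run of Theorem 3.2(3), before $v_1$ is cut off. The objective is $c_1=y-10x+500$, and the entries are rounded.

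TABLE 1

| Pivot | $x$ | $(u_{-1},u_0,u_1)$ | $c_1$ | Vertex |
|---|---|---|---|---|
| 0 | 0 | $(-0.67,\ 1.33,\ -0.67)$ | 501.33 | $v_0$ |
| 1 | 1 | $(-1,\ 0,\ 1)$ | 492 | on spine 0 |
| 2 | 9.07 | $(7.07,\ 0,\ -7.07)$ | 427.43 | front end, $\theta=30^\circ$ |
| 3 | 10.14 | $(6.71,\ 0.71,\ -7.43)$ | 419.57 | $\theta=35^\circ$ |
| 4 | 46.46 | $(6.71,\ 0.71,\ -7.43)$ | 165.32 | $f_0=f_1$ |
| 5 | 99 | $(6.71,\ 0.71,\ -7.43)$ | 7.71 | $\theta=35^\circ$ |
| 6 | 99 | $(5.80,\ 2.12,\ -7.92)$ | 6.80 | $\theta=45^\circ$ |
| 7 | 99 | $(4.70,\ 3.46,\ -8.16)$ | 5.70 | $z_1$, $\theta=55^\circ$ |
| 8 | 99 | $(4.58,\ 3.58,\ -8.16)$ | 5.58 | end of a rib |
| 9 | 99 | $(1,\ 0,\ -1)$ | 2 | on spine 1 |
| 10 | 100 | $(-0.67,\ 1.33,\ -0.67)$ | 1.33 | $v_1$ |

Pivots 1 and 2 are forced. Pivots 6 and 7 go around the polygon, and this part of the run grows in proportion to $L$. A run for $c_2$ that starts from the optimal vertex $v_1$ is forced back to $\theta=30^\circ$ and must go around again. A run that starts from $z_1$ keeps the angle already gained.
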